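# On Periodic Switching and Minimal Data Rates for Completely Reducible Continuous-Time Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much information about the state is needed to stabilize a continuous-time switched linear system by switching. We assume that the subsystem matrices are completely reducible, as is the case when they have no common nontrivial invariant subspace. No controllability, accessibility or hyperbolicity is assumed. It is proved that such a system is stabilizable if and only if there is a *single* periodic switching signal into whose stable subspace every state can be steered in bounded time. The infimal data rate for stabilization equals the infimum, over these periodic signals, of the sum of the positive Floquet exponents. In addition, stabilizability and the data rate are unchanged when all subsystem matrices are transposed. A planar example shows that the periodic criterion and the rate formula fail without complete reducibility.

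## I. Introduction

This paper concerns continuous-time switched linear systems (SLSs) in which the switching signal is the only control input [2], [3]. We ask what a stabilizing signal has to look like, and how much it has to depend on the state.

Most existing criteria for stabilizability are stated in terms of control-Lyapunov functions. Lu and Zhang [1] relate stabilization by measurable signals to sampled feedback with a bounded sampling rate, and to Lyapunov functions that are minima of finitely many quadratic forms. Thus finitely many decisions per unit time are enough, but the number needed is not identified. A spectral criterion is available when one signal must serve all initial states, since that signal can be taken periodic [3]. Many stabilizable systems admit no such signal. In discrete time, they may even have states that no eventually periodic signal stabilizes, and the best decay rate is poorly understood already in the plane [4]–[6].

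We study two notions. A periodic signal is *absorbing* if every state can be steered into its stable subspace within a fixed time. The *minimal data rate* $R^*$ is the infimal exponential growth rate of the number of signals needed to stabilize all states. The main contribution is that the following statements are equivalent for every completely reducible SLS:

1. The system is switching stabilizable.
2. Every state is stabilized by an eventually periodic signal.
3. There is an absorbing periodic signal.
4. The system with transposed matrices is switching stabilizable.

When they hold, we prove that
$$R^*=\inf_{\pi\ \mathrm{absorbing}}\ \sum_{j=1}^n\max\{\nu_j(\pi),0\},$$
where $\nu_j(\pi)$ are the Floquet exponents of $\pi$. The transposed system has the same $R^*$.

These results parallel two classical facts about $\dot x=Ax+Bu$. That system is stabilizable exactly when every state can be steered into the stable subspace of $A$, and its minimal data rate is the sum of the positive real parts of the eigenvalues [8], [10]. For an SLS, an absorbing periodic signal takes the place of $A$.

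Statements 1–3 are known to be equivalent when the induced system on projective space satisfies the Lie algebra rank condition. This follows from the theory of control sets of Colonius and Kliemann [7]: one contracts a state and then steers its direction back to the starting point. Without the rank condition, the direction may never return. This happens, for example, when one signal drives two plants and one plant always decays faster than the other. To our knowledge, the rate formula and the invariance under transposition are new even under the rank condition.

The rate formula is also related to work on the entropy of nonlinear control systems. The local theorem of [9] requires a controllable linearization, which an SLS never has at the origin. For nonlinear systems, [10] gives upper and lower bounds. For invariance of a control set, Floquet exponents give an upper bound [11], which is exact under uniform hyperbolicity [12]. Data-rate results such as [13] treat switching as a disturbance.

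Our proof converts stabilization into the problem of covering $\mathbb R^n$ by rotated coordinate subspaces. It borrows the flag type of a semigroup from San Martin and Tonelli [14], and the convexity of asymptotic spectra from Benoist [15] and Breuillard and Sert [16]. The averaging of exponents that are not separated by domination appears in Bochi and Morris [17]. The minimization in Section IV adapts the optimal destabilizing subgroups of Kempf [18] and Hesselink [19].

Section II gives the definitions. Section III derives the covering problem, and Section IV shows that one subspace suffices to solve it. Section V constructs the periodic signal and the feedback, and proves the main theorem.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_1,\dots,e_n$ is the standard basis, and logarithms are natural. The diagonal entries of a diagonal matrix $\lambda$ are written $\lambda_j$, and
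$$E_\lambda\triangleq\operatorname{span}\{e_j:\lambda_j\le0\},\qquad H(\lambda)\triangleq\sum_j\max\{\lambda_j,0\}.$$

## II. Stabilizability and Data Rate Definitions

Consider
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,\quad\sigma(t)\in\{1,\dots,M\}.\tag{1}$$
Signals are measurable, and $\Phi_\sigma(t)$ denotes the transition matrix. A *piecewise constant* signal has finitely many switches on each bounded interval. On $[0,t]$, any signal agrees with a piecewise constant one outside a set of arbitrarily small measure. By Gronwall's inequality, their transition matrices are then arbitrarily close.

**Definition 1 (Complete Reducibility).** System (1) is *completely reducible* if every subspace invariant under all $A_i$ has a complement invariant under all $A_i$.

This class contains all irreducible systems, and hence almost every system with $M\ge2$. It also contains their direct sums and all families of normal matrices.

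**Definition 2 (Switching Stabilizability).** A signal $\sigma$ *stabilizes* $z$ if $\Phi_\sigma(t)z\to0$. System (1) is *switching stabilizable* if every state is stabilized by some signal.

In that case, compactness of the unit sphere gives finitely many signals of finite length such that the norm of each state is at least halved by one of them. Concatenating them yields $C,\delta>0$ such that every $z$ has a signal with
$$\|\Phi_\sigma(t)z\|\le Ce^{-\delta t}\|z\|,\qquad t\ge0.\tag{2}$$
Definition 2 therefore agrees with the definition in [1].

**Definition 3 (Absorbing Periodic Signal).** Let $\pi$ be piecewise constant with period $T$. Its *Floquet exponents* $\nu_j(\pi)$ are the logarithms of the moduli of the $n$ eigenvalues of $\Phi_\pi(T)$, divided by $T$. Its *stable subspace* is the set of states that it stabilizes. We put $H(\pi)\triangleq\sum_j\max\{\nu_j(\pi),0\}$. The signal $\pi$ is *absorbing* if, for some $\tau$, every state can be steered into its stable subspace by a piecewise constant signal of length at most $\tau$.

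**Definition 4 (Minimal Data Rate).** A set $\mathcal U$ of signals is a *stabilizing family* if every state is stabilized by one of its members. Let $m(t)$ be the number of distinct restrictions of its members to $[0,t)$. The *rate* of $\mathcal U$ is $\liminf_{t\to\infty}t^{-1}\log m(t)$. The infimum of these rates is $R^*$.

A deterministic controller that has received one of $m$ possible message sequences by time $t$ can have produced at most $m$ signals. Hence $R^*$ bounds from below the rate of any channel over which (1) is stabilized, whatever memory the coder and controller have. We will approach this bound with a simple scheme.

**Definition 5 (Word Feedback).** A *word feedback* consists of piecewise constant signals $\sigma_1,\dots,\sigma_m$ of a common length $T$ such that
$$\min_{i}\|\Phi_{\sigma_i}(T)z\|\le\tfrac12\|z\|,\qquad z\in\mathbb R^n.\tag{3}$$
Its rate is $(\log m)/T$.

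At each time $kT$, the sensor sends an index attaining the minimum for $z=x(kT)$, and that signal is applied. The closed loop is exponentially stable, and $R^*\le(\log m)/T$.

From now on, system (1) is completely reducible unless stated otherwise.

## III. Connection to a Covering Problem

In this section we attach to the system a matrix group $L$ and a convex set $\Lambda$ of diagonal matrices. The group describes the changes of direction that switching can always carry out. The set describes the available growth exponents.

### A. The Group of the System

Let $G$ be the identity component of the real Zariski closure of the group generated by all $e^{tA_i}$ and $e^tI$, $t\in\mathbb R$. This closure acts completely reducibly. By Mostow's theorem [20], we can choose coordinates in which $G$ is closed under transposition.

The commutator subgroup $G'$ is connected and semisimple. Its Lie algebra lies in the Lie algebra generated by the $A_i$ [21, §7]. Every element of $G$ is a central element times an element of $G'$, and both factors can be taken near $I$ if the element is near $I$.

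We recall the structure of such groups [22, Ch. VII]. Let $\mathfrak g$ be the Lie algebra of $G$, and put $K=G\cap O(n)$. Let $\mathfrak a$ be a maximal commutative space of symmetric matrices in $\mathfrak g$. It contains $I$, and after an orthogonal change of coordinates it consists of diagonal matrices.

A *root* is a nonzero linear form $\alpha$ on $\mathfrak a$ for which
$$\mathfrak g_\alpha=\{\xi\in\mathfrak g:[\lambda,\xi]=\alpha(\lambda)\xi\text{ for all }\lambda\in\mathfrak a\}\ne0.$$
Fix a system of positive roots, and let $\mathfrak a^+$ be the cone on which they are nonnegative. The positive and the negative root spaces generate groups $N^+,N^-\subset G'$.

Let $Z$ be the centralizer of $\mathfrak a$ in $G$, and put $B^\pm=ZN^\pm$. Each $y\in Z$ has the form $ke^{\zeta(y)}$ with $k\in K\cap Z$, and $\zeta:Z\to\mathfrak a$ is a homomorphism. The Weyl group $W$ is finite and is generated by the reflections in the simple roots. We represent its elements by matrices in $K$ and write $w\cdot\lambda=w\lambda w^{-1}$. Then $wE_\lambda=E_{w\cdot\lambda}$, and both $H$ and the norm are $W$-invariant.

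We use four standard facts.

- **(F1)** $G=B^-K$. Every $g\in G$ equals $ke^{\kappa(g)}k'$ with $k,k'\in K$ and a unique $\kappa(g)\in\mathfrak a^+$. The map $\kappa$ is continuous, and its entries are the logarithms of the singular values.

- **(F2)** $G$ is the disjoint union of the cells $N^-wZN^+$, $w\in W$. The cell $N^-ZN^+$ is open and dense, and its three factors depend continuously on their product. If a simple reflection $v$ occurs in a reduced expression of $w$, then the cell of $w$ lies in the closure of the cell of $v$ [23, §3].

- **(F3)** For a set $\Theta$ of simple roots, let $L$ be the centralizer of $\bigcap_{\alpha\in\Theta}\ker\alpha$ in $G$. It is reductive, its roots are those in the span of $\Theta$, and its Weyl group $W_\Theta$ is generated by the reflections in $\Theta$. With $K_L=K\cap L$ and $B_L=B^-\cap L$,
$$L=K_LB_L=\bigcup_{w\in W_\Theta}B_LwB_L.$$
The remaining positive and negative root spaces generate groups $U^+$ and $U^-$, normalized by $L$. The set $U^-L=B^-K_L$ is a group. The set $U^-LU^+$ is open, its three factors depend continuously on their product, and it contains the cells of all $w\in W_\Theta$.

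- **(F4)** For $\lambda\in\mathfrak a^+$, the group $B^-$ preserves $E_\lambda$. If $b$ ranges over a compact subset of $B^-$, then $e^\lambda be^{-\lambda}$ stays in a compact set independent of $\lambda\in\mathfrak a^+$. The same holds for $e^{-\lambda}be^\lambda$ with $b\in B^+$. The assertions about $B^-$ hold for $B_L$ whenever $\lambda$ is *$\Theta$-dominant*, meaning that $\alpha(\lambda)\ge0$ for $\alpha\in\Theta$.

### B. The Semigroup of the System

Let $S_t$ be the set of matrices $\Phi_\sigma(t)$ with $\sigma$ piecewise constant. Put $S_{\le\tau}=\bigcup_{t\le\tau}S_t$ and $S=\bigcup_tS_t$. Let $S^\circ$ consist of those $s$ for which $\Omega s\subset S_{\le\tau}$ for some $\tau$ and some neighborhood $\Omega$ of $I$ in $G'$.

The set $S_{\le1}$ has interior points in the Lie group generated by the $e^{tA_i}$ [24], so $S^\circ\ne\emptyset$. Since $G'$ is normal, $SS^\circ S\subset S^\circ$. If $s\in S^\circ$ and $u\in G'$ is near $I$, then $us$ and $su$ lie in $S^\circ$ and are realized in bounded time. In particular, the product of $S^\circ$ with the center of $G$ is open in $G$.

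Lemmas 1–3 are a form of results in [14]. We prove them because we need control of the durations.

**Lemma 1.** *After a change of coordinates by an element of $G$, there is $h\in S^\circ\cap Z$ with $\alpha(\zeta(h))>0$ for all positive roots $\alpha$.*

*Proof.* Matrices diagonalizable over $\mathbb C$ are dense in $G'$. Hence $S^\circ$ contains $g=cg'$, with $c$ central and $g'\in G'$ diagonalizable. Write $g'=g_eg_h$, where the factors commute and lie in $G'$, $g_e$ is diagonalizable with eigenvalues of modulus one, and $g_h$ is conjugate to some $e^\eta$ with $\eta\in\mathfrak a^+$ [25, Ch. IX, §7]. Change coordinates so that $g_h=e^\eta$.

Choose $p\ge1$ with $g_e^p$ near $I$. Choose a small $\eta_0\in\mathfrak a$, with $e^{\eta_0}\in G'$, on which all positive roots are positive. Then
$$h=(e^{\eta_0}g_e^{-p}g)\,g^{p-1}=c^pe^{\eta_0+p\eta}$$
has the required properties. ∎

We fix these coordinates and this $h$. As $p\to\infty$, we have $h^pn^-h^{-p}\to I$ for $n^-\in N^-$ and $h^{-p}n^+h^p\to I$ for $n^+\in N^+$, uniformly on compact sets.

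**Lemma 2.** *Given compact subsets of $N^-$ and $N^+$, there are $p$ and $\tau$ with the following property. If $s=n^-yn^+\in S_t$, with $n^\pm$ in these subsets and $y\in G$, then $h^pyh^p\in S^\circ\cap S_{t'}$ for some $t'\in[t,t+\tau]$.*

*Proof.* For large $p$, the elements $u=h^{p-1}(n^-)^{-1}h^{1-p}$ and $v=h^{1-p}(n^+)^{-1}h^{p-1}$ of $G'$ are uniformly close to $I$. The claim follows from
$$h^pyh^p=(hu)\,h^{p-1}\,s\,h^{p-1}\,(vh).\qquad\blacksquare$$

**Lemma 3.** *The set of $w\in W$ with $S^\circ\cap wZ\ne\emptyset$ equals $W_\Theta$ for some set $\Theta$ of simple roots. For this $\Theta$:*

*(a) There is $\tau$ such that $S_{\le\tau}$ meets $B_Lk$ for every $k\in K_L$.*

*(b) There is a compact $\mathcal C\subset U^+$ such that the closure of $B^-S$ in $G$ lies in $B^-K_L\mathcal C$.*

*Proof.* The set in question contains the identity and is closed under products, so it is a subgroup of $W$. By Lemma 2, it consists of those $w$ whose cell meets $S^\circ$. Cells are invariant under the center, and $S^\circ$ times the center is open. By (F2), the subgroup therefore contains every simple reflection that occurs in a reduced expression of one of its elements. Thus it equals some $W_\Theta$. By (F3),
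$$S^\circ\subset U^-LU^+.\tag{4}$$

(a) By (F3), $B_Lk=B_Lwn^-$ for some $w\in W_\Theta$ and $n^-\in N^-\cap L$. Choose $y\in S^\circ\cap wZ$. For large $p$, we have $h^pn^-=(h^pn^-h^{-p})h^p\in S^\circ$. Hence $s=yh^pn^-$ lies in $S^\circ\cap B_Lk$.

If $k'\in K_L$ is near $k$, write $k^{-1}k'=cu$, with $c$ central and $u\in G'$ near $I$. Then $su\in B_Lk'$, and $su$ is realized in bounded time. Compactness of $K_L$ gives a uniform $\tau$.

(b) Denote the closure by $\mathcal X$. Any $g\in\mathcal X$ can be written as $cg_1u$, with $c$ central, $g_1\in B^-S$ and $u\in G'$ near $I$. Then $gh\in B^-S^\circ\subset U^-LU^+$ by (4). The compact set $(\mathcal X\cap K)h$ therefore lies in $U^-L\mathcal C_0$ for some compact $\mathcal C_0\subset U^+$. Since $\mathcal X=B^-(\mathcal X\cap K)$, we may take $\mathcal C=h\mathcal C_0h^{-1}$. ∎

From now on, $\Theta$ and $L$ are those of Lemma 3. Define
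$$\Lambda\triangleq\overline{\{\zeta(y)/t:\ t>0,\ y\in S_t\cap Z\}}\subset\mathfrak a.$$
If $y\in S_t\cap Z$, then repeating a signal that realizes $y$ gives a periodic signal whose Floquet exponents are the entries of $\zeta(y)/t$. The next lemma shows that these special signals capture all asymptotic growth rates.

**Lemma 4.** *(a) $\Lambda$ is compact, convex and $W_\Theta$-invariant.*

*(b) If $s_j\in S_{t_j}$ and $t_j\to\infty$, then every limit point of $\kappa(s_j)/t_j$ lies in $\Lambda$.*

*(c) There is a constant $C$ such that each $s\in S$ has an element $g\in B^-S$, lying in a fixed compact subset of $G$, with $\|e^{\kappa(s)}gz\|\le C\|sz\|$ for all $z$.*

*Proof.* (a) The entries of $\zeta(y)/t$ are bounded by $\max_i\|A_i\|$. For $y_i\in S_{t_i}\cap Z$, the products $y_1^py_2^q$ give a dense subset of the segment between $\zeta(y_1)/t_1$ and $\zeta(y_2)/t_2$. For $w\in W_\Theta$, choose $s\in S\cap wZ$ and $s'\in S\cap w^{-1}Z$. If $y\in S\cap Z$, then $sy^ps'\in S\cap Z$ and $\zeta(sy^ps')=p\,w\cdot\zeta(y)+O(1)$. Letting $p\to\infty$ proves invariance.

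(b), (c) Here "bounded" means lying in a compact subset of $G$ that does not depend on $s$. For any $g\in G$, both $S^\circ g$ and $gS^\circ$ meet the open dense cell of (F2). If $g$ ranges over a compact set, finitely many multipliers from $S^\circ$ suffice, and the resulting factors are bounded.

Write $s=ke^\kappa k'\in S_t$. Choose $a\in S^\circ$ from a fixed finite set so that $ak=n_0b$, with bounded $n_0\in N^-$ and $b\in B^+$. Then
$$as=n_0e^\kappa g,\qquad g=(e^{-\kappa}be^\kappa)k'.$$
By (F4), $g$ is bounded. Also $g=e^{-\kappa}n_0^{-1}as\in B^-S$, and (c) follows.

Next choose $a'\in S^\circ$ from a fixed finite set so that $ga'=n_1yn_2$, with bounded $n_1\in N^-$, $y\in Z$ and $n_2\in N^+$. Then
$$asa'=(n_0e^\kappa n_1e^{-\kappa})\,(e^\kappa y)\,n_2,$$
and the outer factors are bounded. By Lemma 2, $h^pe^\kappa yh^p$ lies in $S_{t+O(1)}\cap Z$ for a fixed $p$. Its image under $\zeta$ is $\kappa+O(1)$, which proves (b). ∎

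### C. Switching Stabilizability Implies Covering

**Definition 6 (Covering).** A matrix $\lambda\in\mathfrak a$ *covers* $z$ if $z\in LE_\lambda$. A set $\Gamma\subset\mathfrak a$ *covers* $\mathbb R^n$ if every $z$ is covered by one of its elements. Put
$$r_0\triangleq\inf\big\{r:\ \{\lambda\in\Lambda:H(\lambda)\le r\}\text{ covers }\mathbb R^n\big\}.$$

The set $LE_\lambda$ depends only on the $W_\Theta$-orbit of $\lambda$, and this orbit contains a $\Theta$-dominant element. Hence (F3) and (F4) give $LE_\lambda=K_LE_\lambda$, which is closed. The relation $z\in E_\lambda$ is closed in the pair $(\lambda,z)$.

**Lemma 5.** *Let $\Gamma\subset\mathfrak a$ be closed and let $\delta\ge0$. Suppose that each $z$ in a dense subset of $\mathbb R^n$ has a signal $\sigma$ and times $t_j\to\infty$ such that $e^{\delta t_j}\Phi_\sigma(t_j)z$ is bounded and all limit points of $\kappa(\Phi_\sigma(t_j))/t_j$ lie in $\Gamma$. Then $(\Gamma\cap\Lambda)+\delta I$ covers $\mathbb R^n$.*

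*Proof.* Fix such a $z$. Replace $\Phi_\sigma(t_j)$ by $s_j\in S_{t_j}$ so close that both hypotheses persist, and let $g_j$ be given by Lemma 4(c). Along a subsequence, $g_j\to g$ and $\kappa(s_j)/t_j\to\lambda$. By Lemma 4(b), $\lambda\in\Gamma\cap\Lambda\cap\mathfrak a^+$.

The vectors $e^{\delta t_j}e^{\kappa(s_j)}g_jz$ are bounded. Hence the $i$th coordinate of $gz$ vanishes whenever $\lambda_i+\delta>0$, that is, $gz\in E_{\lambda+\delta I}$. By Lemma 3(b) and (F4),
$$kuz\in E_{\lambda+\delta I}\quad\text{for some }k\in K_L,\ u\in\mathcal C,\ \lambda\in\Gamma\cap\Lambda.\tag{5}$$
These three sets are compact, so (5) extends to every $z\in\mathbb R^n$.

It remains to remove $u$. Choose $\eta\in\mathfrak a$ on which the roots in $\Theta$ vanish and the other simple roots are positive. Then $e^{p\eta}$ commutes with $L$ and preserves every coordinate subspace. Applying (5) to $e^{p\eta}z$ gives
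$$k_p\,(e^{-p\eta}u_pe^{p\eta})\,z\in E_{\lambda^{(p)}+\delta I}.$$
The middle factor tends to $I$, because $u_p$ lies in a compact subset of $U^+$. Passing to a subsequence gives $kz\in E_{\lambda+\delta I}$ with $k\in K_L$ and $\lambda\in\Gamma\cap\Lambda$. ∎

**Theorem 1.** *If system (1) is completely reducible and switching stabilizable, then*
$$\Lambda+\delta I\ \text{ covers }\mathbb R^n\text{ for some }\delta>0.\tag{C}$$
*Moreover, $r_0\le R^*$, and $r_0\le H(\pi)$ for every absorbing periodic signal $\pi$.*

*Proof.* Condition (C) follows from (2) and Lemma 5 with $\Gamma=\mathfrak a$.

Let $\pi$ be absorbing, with period $T$. For each $z$ there is $s\in S$ with $\Phi_\pi(T)^jsz\to0$. By Gelfand's formula applied to exterior powers, the growth exponents of the singular values of these matrices are the $\nu_i(\pi)$. Lemma 5, with $\delta=0$ and $\Gamma=\{H\le H(\pi)\}$, gives $r_0\le H(\pi)$.

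Finally, let $\mathcal U$ be a stabilizing family of rate less than $r$. Choose $r'<r$ and times $t_j\ge j$ with $m(t_j)\le e^{r't_j}$. For any $g\in G$, the singular value decomposition gives
$$\operatorname{vol}\{z:\|z\|\le1,\ \|gz\|\le1\}\le2^ne^{-H(\kappa(g))}.$$
Let $Y_j$ be the union of these sets over all $g=\Phi_\sigma(t_j)$ with $\sigma\in\mathcal U$ and $H(\kappa(g))>rt_j$. Then $\operatorname{vol}Y_j\le2^ne^{-(r-r')t_j}$. By the Borel–Cantelli lemma, almost every $z$ in the unit ball lies in only finitely many $Y_j$.

If $\sigma\in\mathcal U$ stabilizes such a $z$, then $H(\kappa(\Phi_\sigma(t_j)))\le rt_j$ for all large $j$. The multiples of these states are dense in $\mathbb R^n$. Lemma 5, with $\delta=0$ and $\Gamma=\{H\le r\}$, gives $r_0\le r$. ∎

In Theorem 1, the covering matrix may still depend on the state. The next section removes this dependence.

## IV. Covering by a Single Subspace

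### A. Two Averaging Lemmas

**Lemma 6.** *If $\lambda$ and $\mu$ both cover $z$, then there is $w\in W_\Theta$ such that $(1-\theta)\lambda+\theta\,w\cdot\mu$ covers $z$ for all $\theta\in[0,1]$.*

*Proof.* We may assume that $\lambda$ and $\mu$ are $\Theta$-dominant and that $z\in E_\lambda\cap\ell E_\mu$ with $\ell\in L$. Write $\ell=bwb'$ with $b,b'\in B_L$. By (F4), $b^{-1}z\in E_\lambda\cap E_{w\cdot\mu}$. This intersection lies in $E_{(1-\theta)\lambda+\theta w\cdot\mu}$. ∎

**Lemma 7.** *If $LE_\lambda$ has nonempty interior, then the convex hull of $W_\Theta\cdot\lambda$ covers $\mathbb R^n$.*

*Proof.* We first cover a given state over $\mathbb C$, and then average with the complex conjugate. The facts about complex groups used here can be found in [21], [22].

Let $\mathfrak l$ be the Lie algebra of $L$, and let $\mathbf L\subset GL_n(\mathbb C)$ be the connected semisimple group with Lie algebra $[\mathfrak l_{\mathbb C},\mathfrak l_{\mathbb C}]$. For a diagonalizable matrix $X$ with real eigenvalues, let $E(X)\subset\mathbb C^n$ be the sum of its eigenspaces with eigenvalue at most zero. If $X$ is $\mathbf L$-conjugate to $\lambda$, the eigenspaces of $\operatorname{ad}X$ in $\mathfrak l_{\mathbb C}$ with eigenvalue at most zero sum to a parabolic subalgebra $\mathfrak q_X$. The corresponding parabolic subgroup $Q_X\subset\mathbf L$ preserves $E(X)$.

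Since $\mathbf L/Q_\lambda$ is projective, $\mathbf LE(\lambda)$ is Zariski closed. It contains $LE_\lambda$, because $L=(L\cap\mathbf L)Z$. It thus contains an open subset of $\mathbb R^n$, and so equals $\mathbb C^n$. Given $z\in\mathbb R^n$, we can therefore choose an $\mathbf L$-conjugate $X$ of $\lambda$ with $z\in E(X)$.

The intersection of the two parabolic subalgebras $\mathfrak q_X$ and $\overline{\mathfrak q_X}$ contains a Cartan subalgebra of $\mathfrak l_{\mathbb C}$. Its real points are Zariski dense in it, so it contains a real regular semisimple element. The centralizer $\mathfrak c$ of that element is a Cartan subalgebra with $\overline{\mathfrak c}=\mathfrak c\subset\mathfrak q_X$. Cartan subalgebras of $\mathfrak q_X$ are $Q_X$-conjugate. We may therefore arrange that $X\in\mathfrak c$ without changing $E(X)$.

Now $X$ and $\overline X$ commute, and $z\in E(X)\cap E(\overline X)$ because $z$ is real. Hence $Y=(X+\overline X)/2\in\mathfrak l$ is diagonalizable with real eigenvalues, and $z\in E(Y)$. Such an element of $\mathfrak l$ is conjugate under $L\cap\mathbf L$ to some $\mu\in\mathfrak a$. This $\mu$ covers $z$.

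It remains to locate $\mu$. Let $\mathfrak c_0\supset\mathfrak a$ be a Cartan subalgebra of $\mathfrak l_{\mathbb C}$, with Weyl group $\mathbf W$. Elements of $\mathfrak c_0$ that are $\mathbf L$-conjugate are $\mathbf W$-conjugate. Both $X$ and $\overline X$ are $\mathbf L$-conjugate to $\lambda$. Conjugating $\mathfrak c$ to $\mathfrak c_0$ thus shows that $\mu$ is the midpoint of two points of $\mathbf W\cdot\lambda$.

Given $\eta\in\mathfrak a$, choose $w\in W_\Theta$ so that $\eta$ and $w\cdot\lambda$ lie in a common closed chamber of $W_\Theta$. Each root of $\mathfrak c_0$ restricts on $\mathfrak a$ to zero or to a root of $L$. The two points therefore also lie in a common closed chamber of $\mathbf W$. Consequently $w\cdot\lambda$ maximizes the trace inner product with $\eta$ over $\mathbf W\cdot\lambda$, and
$$\operatorname{tr}(\eta\mu)\le\operatorname{tr}\big(\eta\,(w\cdot\lambda)\big).$$
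Since $\eta$ was arbitrary, $\mu$ lies in the convex hull of $W_\Theta\cdot\lambda$. ∎

### B. The Covering Theorem

For $\Theta$-dominant $\lambda$, define
$$\rho(\lambda)\triangleq\sum_\alpha\alpha(\lambda)\dim\mathfrak g_\alpha,$$
where the sum is over the positive roots of $L$. This quantity will govern the number of signals used by the feedback.

**Theorem 2.** *Let $\Gamma\subset\mathfrak a$ be compact, convex and $W_\Theta$-invariant. If $\Gamma$ covers $\mathbb R^n$, then it contains a $\Theta$-dominant $\lambda$ with*
$$K_LE_\lambda=\mathbb R^n\qquad\text{and}\qquad\rho(\lambda)\le H(\lambda).$$

*Proof.* For each $J\subset\{1,\dots,n\}$, let $\lambda^J$ be the point of least norm in $\{\mu\in\Gamma:\mu_j\le0\text{ for }j\in J\}$, if that set is nonempty. Every $\mu\in\Gamma$ has a $J$ with $E_\mu\subset E_{\lambda^J}$ and $\|\lambda^J\|\le\|\mu\|$. The finitely many closed sets $LE_{\lambda^J}$ therefore fill $\mathbb R^n$, and at least one has interior points. Among the corresponding $\lambda^J$, let $\lambda$ have least norm.

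Let $D$ be the complement of the union of those $LE_{\lambda^J}$ that have empty interior. It is dense and $L$-invariant. By construction,
$$\mu\in\Gamma\text{ covers a point of }D\ \Longrightarrow\ \|\mu\|\ge\|\lambda\|.\tag{6}$$
By Lemma 7, each $z\in D$ is covered by some $\mu$ in the convex hull of $W_\Theta\cdot\lambda$, which lies in $\Gamma$. By (6) and strict convexity of the ball, $\mu\in W_\Theta\cdot\lambda$. Thus the closed set $K_LE_\lambda$ contains $D$, and equals $\mathbb R^n$.

Replace $\lambda$ by the $\Theta$-dominant element of its orbit, and choose $z\in D\cap E_\lambda$. Write $z=z_0+z_-$, where $z_0\in\ker\lambda$ and $z_-$ lies in $E^-=\operatorname{span}\{e_j:\lambda_j<0\}$. For $a>0$, consider the linear map
$$\{\xi\in\mathfrak l:[\lambda,\xi]=a\xi\}\longrightarrow\ker(\lambda-aI),\qquad\xi\mapsto\xi z_0.\tag{7}$$
We claim that it is injective. Multiplying the resulting inequality between dimensions by $a$, and summing over $a>0$, then gives $\rho(\lambda)\le H(\lambda)$.

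Suppose that $\xi\ne0$ lies in the kernel of (7). Then $z_0=e^\xi z_0$. Write $e^\xi=bwb'$ with $b,b'\in B_L$ and $w\in W_\Theta$. As in Lemma 6,
$$b^{-1}z_0\in E_\lambda\cap E_{w\cdot\lambda}.$$
If $w\cdot\lambda=\lambda$, then $e^{t\lambda}e^\xi e^{-t\lambda}$ would be bounded for $t\ge0$ by (F4). But this matrix equals $\exp(e^{at}\xi)$, which is unbounded because $\xi$ is nilpotent and nonzero. Hence $w\cdot\lambda\ne\lambda$.

Put $\mu=(1-\theta)\lambda+\theta\,w\cdot\lambda\in\Gamma$, with $\theta>0$ so small that $E^-\subset E_\mu$. The group $B_L$ preserves $E^-$, so $b^{-1}z_-\in E_\mu$. Also $b^{-1}z_0\in E_\mu$. Thus $\mu$ covers $z$ although $\|\mu\|<\|\lambda\|$, contradicting (6). ∎

The inequality $\rho\le H$ is what allows a feedback to match the volume bound of Theorem 1. It applies equally to states at which the switching input has little or no effect.

## V. Equivalent Characterizations and the Minimal Data Rate

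We now convert a covering into a periodic signal and a word feedback.

**Lemma 8.** *Suppose that (C) holds. Then $r_0<\infty$. For every $r>r_0$, there are an absorbing periodic signal $\pi$ with $H(\pi)<r$ and a word feedback of rate less than $r$.*

*Proof.* Since $E_{\lambda+\delta I}\subset E_\lambda$, the compact set $\Lambda$ covers $\mathbb R^n$, so $r_0<\infty$. Fix $r_0<r_1<r_2<r$. Each state is covered by an element of $\Lambda$ with $H\le r_1$, and also by an element of $\Lambda+\delta I$. Apply Lemma 6 with a small $\theta>0$ independent of the state, and put $\epsilon=\theta\delta$. By Lemma 4(a) and convexity of $H$, the set
$$\{\mu\in\Lambda+\epsilon I:H(\mu)\le r_2\}$$
covers $\mathbb R^n$. Theorem 2 gives a $\Theta$-dominant $\mu$ in this set with
$$K_LE_\mu=\mathbb R^n,\qquad\rho(\mu)\le H(\mu)\le r_2.\tag{8}$$

*The periodic signal.* Since $\mu-\epsilon I\in\Lambda$, there is $y\in S_T\cap Z$ such that $\nu=\zeta(y)/T$ satisfies $\nu_j\le\mu_j-\epsilon/2$ for all $j$. Let $\pi$ be a $T$-periodic signal realizing $y$. Its stable subspace contains $E_\mu$, and $H(\pi)=H(\nu)\le r_2$.

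By (8), every $z$ has some $k\in K_L$ with $kz\in E_\mu$. Lemma 3(a) gives $s=bk\in S_{\le\tau}$ with $b\in B_L$. Then $sz\in E_\mu$ by (F4), so $\pi$ is absorbing.

*The word feedback.* Let $t=pT$ with $p$ a positive integer. The constants below do not depend on $t$. Every element of the Lie algebra of $K_L$ is uniquely of the form
$$X=X_0+\sum_\alpha(\xi_\alpha-\xi_\alpha^\top),$$
where $X_0$ commutes with $\mathfrak a$, $\alpha$ runs over the positive roots of $L$, and $\xi_\alpha\in\mathfrak g_\alpha$. Fix a small $\epsilon_0>0$, and let $D_t$ be the set of $e^X$ with
$$\|X_0\|\le\epsilon_0,\qquad\|\xi_\alpha\|\le\epsilon_0e^{-t\alpha(\mu)}.$$
Then $D_t=D_t^{-1}$, and $e^{t\mu}D_te^{-t\mu}$ is uniformly bounded. The exponential map is a diffeomorphism near zero, so the normalized Haar measure of $D_t$ is at least $e^{-t\rho(\mu)}/C_1$.

Choose a maximal family of disjoint translates $D_tk_1,\dots,D_tk_m$ in $K_L$. Then
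$$m\le C_1e^{t\rho(\mu)}\le C_1e^{r_2t}.\tag{9}$$
Given $z$, choose $k\in K_L$ with $kz\in E_\mu$. By maximality, $k_i\in D_tD_tk$ for some $i$. Hence
$$\|e^{t\mu}k_iz\|\le C_2\|e^{t\mu}kz\|\le C_2\|z\|.$$

Choose $s_i=b_ik_i\in S_{\le\tau}$ by Lemma 3(a). The $b_i$ lie in a fixed compact subset of $B_L$, so $e^{t\mu}b_ie^{-t\mu}$ is uniformly bounded. For the index $i$ just found,
$$\|y^ps_iz\|=\|e^{t\nu}s_iz\|\le e^{-\epsilon t/2}\|e^{t\mu}b_ik_iz\|\le C_3e^{-\epsilon t/2}\|z\|.$$

Extend the signals realizing $y^ps_i$ to the common length $t+\tau$. This extension, and the return to the original coordinates, change only the constant. For large $p$, the signals satisfy (3), and (9) gives $(\log m)/(t+\tau)<r$. ∎

We can now prove the main result.

**Theorem 3.** *For a completely reducible system (1), the following statements are equivalent:*

1. *It is switching stabilizable.*
2. *Every state is stabilized by an eventually periodic, piecewise constant signal.*
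3. *It has an absorbing periodic signal.*
4. *The system $\dot x=A_{\sigma(t)}^\top x$ is switching stabilizable.*

*If they hold, then*
$$R^*=\inf\{H(\pi):\pi\text{ is absorbing}\}.\tag{10}$$
*This number is also the infimum of the rates of word feedbacks, and it is the same for the transposed system.*

*Proof.* The implications $3\Rightarrow2\Rightarrow1$ are immediate. Theorem 1 gives $1\Rightarrow(\mathrm C)$, and Lemma 8 gives $(\mathrm C)\Rightarrow3$.

By Theorem 1, $r_0$ is a lower bound for both sides of (10), and hence for the rate of every word feedback. By Lemma 8, all three infima equal $r_0$.

For the transposed system, note that a change of coordinates in (1) corresponds to a change of coordinates in its transpose. We may thus work in the coordinates of Lemma 1. The transposed system is completely reducible and has the same group $G$. Reversing the order of the pieces of a signal shows that its transition sets are $S_t^\top$.

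For $y\in Z$ we have $\zeta(y^\top)=\zeta(y)$. Therefore $h^\top$ satisfies Lemma 1 for the transposed system, and $\Lambda$ is unchanged. Since $(wZ)^\top=w^{-1}Z$, the groups $W_\Theta$ and $L$ are unchanged too. Condition (C) and the number $r_0$ depend only on $L$ and $\Lambda$. This proves $1\Leftrightarrow4$ and the equality of the rates. ∎

Theorem 3 quantifies the sampling and piecewise quadratic constructions of [1]. If signals that switch only at multiples of $\Delta$ stabilize the system, then $R^*\Delta\le\log M$. The squared left side of (3) is a minimum of $m$ quadratic forms. The theorem shows that $m\ge e^{R^*T}$, and that this exponent cannot be improved.

*Remark 1.* Adding $\gamma I$ to every $A_i$ preserves complete reducibility. Hence $e^{\gamma t}x(t)\to0$ can be achieved from every state exactly when, for some periodic $\pi$, every state can be steered in bounded time into the subspace of exponents below $-\gamma$. The minimal data rate for this task is the infimum of $\sum_j\max\{\nu_j(\pi)+\gamma,0\}$ over such $\pi$.

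*Remark 2.* Statement 4 has an open-loop meaning. For every linear output $c^\top x$ and every $\epsilon>0$, there are one signal and one time $T$ with $|c^\top x(T)|\le\epsilon\|x(0)\|$ for *all* initial states. For completely reducible systems, this property is equivalent to switching stabilizability.

Formula (10) simplifies when all directions communicate.

**Corollary 1.** *Suppose that every line through the origin can be steered to every other by a piecewise constant signal, and that (1) is switching stabilizable. Then*
$$R^*=\inf_\pi\ \max\Big\{0,\ \frac1T\int_0^T\operatorname{tr}A_{\pi(t)}\,dt\Big\},$$
*where $\pi$ ranges over piecewise constant periodic signals with at least one negative Floquet exponent, and $T$ is the period of $\pi$.*

*Proof.* The system is irreducible. The mean trace $a$ of $\pi$ is the sum of its Floquet exponents, so (10) gives the inequality $\ge$.

For the converse, we first show that $L=G$. Otherwise, the matrix $\eta$ in the proof of Lemma 5 is not scalar. Let $V$ be its top eigenspace. The group $U^+$ fixes $V$ pointwise, $L$ preserves $V$, and $U^-$ does not change orthogonal projections onto $V$. By Lemma 3(b), no line in $V$ can be steered into $V^\perp$, a contradiction.

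By Lemma 4(b), some $\lambda\in\Lambda$ has the exponents of $\pi$ as its entries. Its average over $W$ lies in $\Lambda$ and commutes with $G$. By irreducibility, this average is $(a/n)I$.

If $a\le0$, then $(a/n)I$ covers every state, and $r_0=0$. If $a>0$, the segment from $\lambda$ to $(a/n)I$ contains a matrix $\mu$ whose least entry is zero. Then $H(\mu)=a$, and $\mu$ covers every state because $G$ is transitive on lines. In both cases, $R^*=r_0\le\max\{a,0\}$. ∎

**Example 1.** Let
$$A_1=\begin{pmatrix}2&0\\0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}1/2&-1\\1&1/2\end{pmatrix}.$$
The second subsystem turns any line into any other. The constant signal $1$ is therefore absorbing, with $H=2$. Both traces equal $1$, so Corollary 1 gives $R^*=1$. The best periodic signals thus require only half the rate suggested by the obvious one.

For a fixed sampling period, there are countably many eventually periodic signals. Each stabilizes at most a line, since determinants grow. Statement 2 of Theorem 3 therefore depends on the freedom to choose real switching times.

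**Example 2.** Complete reducibility cannot be dropped from Theorem 3. Let
$$A_{1,2}=\begin{pmatrix}-1&\pm3\\0&2\end{pmatrix},\qquad A_3=\begin{pmatrix}2&0\\0&-1\end{pmatrix}.$$
States with $x_2=0$ are stabilized by $A_1$. Otherwise, the ratio $q=x_1/x_2$ obeys $\dot q=-3q\pm3$ under the first two subsystems. It can be brought to zero in finite time, after which $A_3$ stabilizes the state. The system is thus switching stabilizable, and $R^*<\infty$ by (2) and compactness.

The axis $x_2=0$ and its complement are both invariant. The stable subspace of an absorbing signal would have to contain a nonzero vector from each, and so would be $\mathbb R^2$. This is impossible, because all traces equal $1$. Hence statement 3 and formula (10) both fail.

## VI. Conclusion

For completely reducible continuous-time SLSs, we have shown that stabilization reduces to steering the state into the stable subspace of one periodic signal. The Floquet exponents of such signals determine the minimal data rate, and both stabilizability and this rate are invariant under transposition.

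Two questions are not settled here. The formula for $R^*$ is exact, but we give no algorithm with error bounds for evaluating it. Without complete reducibility one periodic signal may not suffice, and we do not know whether finitely many always do.
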